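# The Price of Immunity to the Incidental Parameters Problem in Testing for Cross-section Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis and Reese (2022) remove the incidental parameter bias of the CD test by attaching random signs to the cross-section units. We show that their statistic keeps its null distribution whichever low-rank estimator has produced the residuals, and we ask what this property costs. The answer rests on a coupling: a Gaussian panel with correlation matrix $R$ can be given exactly independent units by subtracting a matrix of expected rank at most $7\sqrt T\,\|R-I\|$. For tests that must tolerate estimation errors of rank $r$, the smallest detectable network correlation is of order $r/\sqrt{NT}$ if the network is known and $\sqrt{r/T}$ if it is not. Explicit tests attain both rates for any relative growth of $N$ and $T$. A test whose asymptotic size is the same for all estimators has no local power. Under Gaussian errors, such a test can be non-randomized if and only if $r=o(\sqrt{\ln\min(N,T)})$.

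## 1 Introduction

Panel regressions are routinely checked for cross-section correlation after time effects or common factors have been removed. Juodis and Reese (2022), henceforth JR, showed that the CD test of Pesaran (2004, 2015) fails in this role, because estimating the period-specific parameters shifts it by a term of order $\sqrt T$. Their remedy is the statistic $CD_W$, which multiplies the residuals of each unit by an independent random sign. They prove that it is asymptotically standard normal for two-way fixed effects (2WFE) residuals and for the common correlated effects (CCE) residuals of Pesaran (2006). They also point out that it has little power.

The same formula serves for both estimators, and it uses nothing but the residuals. Other remedies are tied to an estimator. The $CD^*$ test of Pesaran and Xie (2023) corrects the bias with principal component loadings and is derived for proportional $N$ and $T$. The mosaic procedure of Spector, Barber and Candès (2025) prescribes how the residuals are computed. We ask how much power a test must give up in order to be valid *whichever* estimator produced the residuals, and whether it has to randomize. To our knowledge, neither question has been posed before.

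All estimators of time effects and factors subtract a matrix of low rank. We therefore allow any estimation error of rank at most $r$ and of the usual magnitude. We call a test *valid* if no such error pushes its asymptotic size above the nominal level, and *immune* if its asymptotic size always equals that level. Our findings are as follows.

1. The $CD_W$ test is immune, even for $r=o(N)$ when $N$ and $T$ are proportional.
2. Gaussian correlation can be removed exactly by a matrix of expected rank at most $7\sqrt T\|R-I\|$. Hence no valid test detects network correlation of smaller order than $r/\sqrt{NT}$. The bound becomes $\sqrt{r/T}$ when the network is unknown.
3. Both bounds are attained, under moment conditions only, by weighted CD statistics with Winsorized eigenvalues.
4. Every immune test has trivial local power, already for $r=1$. Non-randomized immune tests exist only if $r=o(\sqrt{\ln\min(N,T)})$, and this threshold is sharp for Gaussian errors.

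The closest earlier results are the following. Without nuisance parameters, Cai and Ma (2013) found the boundary $\|R-I\|^2\asymp N/T$ for unknown alternatives. Our boundary multiplies it by $r$. The coupling of Marton (1986), applied row by row or column by column, gives an expected rank of order $\sqrt{T\min(N,T)}\,\|R-I\|$. We remove the factor $\sqrt{\min(N,T)}$. The main step is a dimension-free gradient bound for all functions that are Lipschitz with respect to rank. For eigenvalue counts and shifts by the identity, it reduces to the density of states bound of Aizenman et al. (2017).

We borrow several ideas. Couplings are a familiar source of lower bounds against adversaries (Bhagoji, Cullina and Mittal, 2019). Our likelihood ratio calculation for a hidden rank-one matrix is of the kind used for spiked models (Onatski, Moreira and Hallin, 2013; Perry et al., 2018). The fourth finding has analogues for Boolean functions (Kahn, Kalai and Linial, 1988; Benjamini, Kalai and Schramm, 1999). Its threshold is the scale on which eigenvalue counts fluctuate (Costin and Lebowitz, 1995; Killip, 2008). The usual bounded differences argument, as in Guntuboyina and Leeb (2009), would only reach $\sqrt{\min(N,T)}$.

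Section 2 sets up the problem. Section 3 contains the coupling and the limits it imposes, and Section 4 constructs tests that reach these limits. Section 5 concludes. All proofs are in the Supplementary Appendix.

**Notation:** $\|A\|$ is the Frobenius norm of $A$, $\|A\|_{op}$ its spectral norm and $\operatorname{rk}(A)$ its rank. We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $n=N\wedge T$. Limits are taken along any sequence with $n\to\infty$, and $r\ge1$ may depend on $(N,T)$. The matrices $G$ and $\tilde G$ are independent, $N\times T$, and have i.i.d. $N(0,1)$ entries. The level $\alpha\in(0,1)$ is fixed.

## 2 The testing problem

As in JR, the slope coefficients are taken as known. After subtracting the regressors, the data form an $N\times T$ matrix
$$
Y=\Theta+U ,
$$
where $\Theta$ collects the fixed effects or the common component. The rows of $U$ are the error vectors $\varepsilon_i'$.

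**Assumption 1 (Errors).** *$U=D\Gamma Z$, where:*

1. *The entries of $Z$ are i.i.d. from a fixed distribution with mean zero, unit variance and finite eighth moment.*
2. *$D=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ is non-random, with $0<\delta\le\sigma_i\le M<\infty$.*
3. *$\Gamma$ is a non-random $N\times N$ matrix such that $R=\Gamma\Gamma'$ has unit diagonal.*

The null hypothesis is $H_0:\Gamma=I$. This is the error model of JR, conditional on the $\sigma_i$. We speak of Gaussian errors when $Z=G$.

An estimator $\widehat\Theta$ leaves the residuals
$$
\widehat U=Y-\widehat\Theta=U-L,\qquad L=\widehat\Theta-\Theta .
$$

**Assumption 2 (Estimation error).** *$\operatorname{rk}(L)\le r$ and $\|L\|_{op}=O_P(\sqrt N+\sqrt T)$. The joint distribution of $L$ and $U$ is otherwise unrestricted.*

We call such an $L$ *admissible*. Since $\|U\|_{op}=O_P(\sqrt N+\sqrt T)$ under $H_0$, the standard estimators qualify.

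- For 2WFE, $\operatorname{rk}(L)\le2$ and $\|L\|_{op}\le2\|U\|_{op}$.
- For $k\ge\operatorname{rk}(\Theta)$ principal components, $\operatorname{rk}(L)\le2k$. Moreover $\|\widehat U\|_{op}\le\|U\|_{op}$, whatever the strength of the factors.
- For CCE, $L=UP_{\widehat F}-\Theta(I-P_{\widehat F})$, where $P_{\widehat F}$ projects on the cross-section averages. Under the assumptions of JR, both terms have fixed rank and the second has norm $O_P(\sqrt T)$.

A test is a sequence of Borel functions $\phi:\mathbb R^{N\times T}\to[0,1]$, where $\phi(\widehat U)$ is the probability of rejection given the residuals. It is *non-randomized* if it only takes the values 0 and 1. It is *valid* if
$$
\limsup\mathbb E\,\phi(U-L)\le\alpha
$$
under $H_0$ for every admissible $L$. It is *immune* if $\mathbb E\,\phi(U-L)\to\alpha$ under $H_0$ for every admissible $L$.

Our alternatives of main interest are
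$$
R=I+\rho W,\qquad|\rho|\le\tfrac14,\qquad W\in\mathcal W. \tag{1}
$$
Here $\mathcal W$ is the set of symmetric matrices with zero diagonal, $\|W\|_{op}\le1$ and $\|W\|^2\ge c_0N$, for a fixed $c_0\in(0,\frac12]$. Rescaled adjacency matrices of networks with bounded degrees and no isolated units are examples. The class also contains dense patterns. Pesaran and Xie (2023) report that $CD_W$ has low power against network alternatives.

### 2.1 Heuristic discussion of the main result

Take $N=T$ and $D=I$. The natural statistic against (1) is the sum $\operatorname{tr}(U'WU)$ of Moran (1950). Its standard deviation is of order $N$, and so is each of the largest eigenvalues of $U'WU$. One estimated factor can therefore move the statistic by about one standard deviation. The alternative moves it by about $\rho N$ standard deviations, so about $\rho N$ factors can undo the shift.

This only concerns one statistic. Another one might still see the correlation, or the traces left by its removal. Our main result is that none does: that many factors suffice to match the entire joint distribution.

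The reason involves random signs again. If $w$ is a vector of independent signs, then $ww'$ has rank one, but its mean is the identity. A random matrix of rank one can thus imitate a shift of full rank, to first order. The proof shows that the higher-order terms cost only a constant factor.

## 3 Asymptotic results

### 3.1 The weighted CD statistic

Let $w_1,\dots,w_N$ be i.i.d. Rademacher variables, independent of $(U,L)$. The statistic of JR is
$$
CD_W=\left(\frac{\|\widehat U\|^2}{NT}\right)^{-1}\frac{1}{\sqrt{2TN(N-1)}}\sum_{i\ne j}w_iw_j\,\widehat\varepsilon_i'\widehat\varepsilon_j .
$$

**Theorem 1.** *Under Assumptions 1–2 and $H_0$, if $r/T\to0$ and $rT/N^2\to0$, then $CD_W\to_dN(0,1)$.*

For fixed $r$, the rate condition is JR's condition $\sqrt T/N\to0$. Their limit theorem therefore holds for every admissible estimator.

It matters that the signs are independent of $L$. For fixed signs, the rank-one error $L=ww'U/N$ gives $CD_W=-\sqrt{NT/(2(N-1))}$ exactly. With equal signs, this is the bias that JR found for time effects.

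### 3.2 Removing correlation with a matrix of low rank

The next theorem is our main result. It holds for all $N,T\ge2$. A coupling of two random matrices is a joint distribution with the given marginals.

**Theorem 2.**

*(a) Let $(A,B)$ be a pair of random $N\times T$ matrices, independent of $G$. Then $A+G$ and $B+G$ can be coupled so that their difference has expected rank at most $3\,\mathbb E\|A-B\|$.*

*(b) For every correlation matrix $R$, the Gaussian errors $U_1\sim DR^{1/2}G$ and $U_0\sim DG$ can be coupled so that*
$$
\mathbb E\operatorname{rk}(U_1-U_0)\le7\sqrt T\,\|R-I\| .
$$

*(c) There is a distribution on $\mathcal W$ with the following property. If $W$ is drawn from it independently of $G$ and $|\rho|\le\frac14$, then $U_1\sim D(I+\rho W)^{1/2}G$ and $U_0\sim DG$ can be coupled so that*
$$
\mathbb E\operatorname{rk}(U_1-U_0)\le18\,T\rho^2 .
$$

For $R$ near $I$, the quantity $\sqrt{T/2}\,\|R-I\|$ is the number of standard deviations by which the alternative shifts the most powerful test. Part (b) says that each of them can be erased by at most ten factors on average. The matrix $R-I$ may have full rank.

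**Corollary 1.** *Let $\phi$ be valid, and let $U$ be Gaussian with correlation matrix (1).*

*(a) If $|\rho|\sqrt{NT}/r\to0$, then $\limsup\mathbb E\,\phi(U)\le\alpha$ for every sequence $W\in\mathcal W$, even if $\phi$ depends on $W$.*

*(b) If $T\rho^2/r\to0$ and $\phi$ does not depend on $W$, then $\limsup\inf_{W\in\mathcal W}\mathbb E\,\phi(U)\le\alpha$.*

The power is evaluated at the true errors. It is therefore lost even when the estimator actually used is perfect.

**Remark 1.** If $\Theta=0$, drawing $\widehat\Theta$ from the conditional law of $L$ given $U=Y$ turns any admissible $L$ into a randomized estimator with at most $r$ superfluous factors. These least favourable estimators are not ones that a researcher would choose. Our lower bounds do not apply to a test that is told which estimator was used, such as $CD^*$.

**Remark 2.** Theorem 2 is also a statement about identification. Setting $\Theta=U_1-U_0$ writes a panel with network correlation exactly as a factor model with independent errors, where the common component depends on the errors. Corollary 1 thus also covers tests based on the raw data $Y$, if they leave the dependence between $\Theta$ and $U$ unrestricted.

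### 3.3 Local power and the need for random weights

For fixed $r$, Corollary 1 leaves room for power against local alternatives. A conservative test may have such power, but an immune test cannot.

**Theorem 3.** *Let $\phi$ be immune for $r=1$. If $U$ is Gaussian with $T\|R-I\|^2=O(1)$, then $\mathbb E\,\phi(U)\to\alpha$. If $\phi$ is immune for a general $r$, then also $\mathbb E\,\phi(U-L)\to\alpha$ for every admissible $L$.*

By comparison, if $T\|R-I\|^2\to c>0$, the Neyman–Pearson test based on $U$ has limiting power $\Phi(\sqrt{c/2}-z_{1-\alpha})>\alpha$. The lack of local power of $CD_W$ thus follows from Theorem 1 alone. No other choice of weights or statistic can restore it and remain immune.

The next result determines when external randomness is needed.

**Theorem 4.** *Suppose that immunity is only required for Gaussian errors.*

*(a) A non-randomized immune test exists if and only if $r/\sqrt{\ln n}\to0$.*

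*(b) Let $r/\sqrt{\ln n}\to\infty$, and let $\phi$ be non-randomized with $\liminf\mathbb E\,\phi(U)>0$ under a Gaussian null. Then $\mathbb E\,\phi(U-L)\to1$ for some admissible $L$.*

For proportional $N$ and $T$, the random signs therefore raise the tolerable rank from $o(\sqrt{\ln N})$ to $o(N)$.

## 4 Re-establishing power

Under (1) and with $L=0$, a second moment calculation gives $CD_W=O_P(1+|\rho|\sqrt{T/N})$. The test is therefore inconsistent against all these alternatives when $T=O(N)$. Most of this loss can be avoided.

We use the signs to split the units, through $P_\pm=\operatorname{diag}((1\pm w_i)/2)$. Let $J_1$ and $J_2$ be the diagonal $T\times T$ matrices that select the first $\lfloor T/2\rfloor$ periods and the remaining ones. For an $N\times T$ matrix $X$, define the $n\times n$ matrices
$$
K_1(X)=\begin{cases}P_+WP_-XX'P_+,&N\le T,\\ X'P_+WP_-X,&N>T,\end{cases}
$$
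$$
K_2(X)=\begin{cases}(P_+XJ_1X'P_-)(P_-XJ_2X'P_+),&N\le T,\\ (J_1X'P_-XJ_2)(J_2X'P_+XJ_1),&N>T.\end{cases}
$$
Both traces are weighted sums of covariances between the two groups of units. In $K_1$ the weights come from the network. In $K_2$ they are the covariances from the other half of the periods, so $W$ need not be known. JR mention covariance weights in their supplement, and splitting the sample avoids recentering, as in Kim and Ramdas (2024).

A few eigenvalues can dominate a trace, so we Winsorize them. Let $\psi(x)=(-1)\vee(x\wedge1)$, and let $\lambda_{j,1},\dots,\lambda_{j,n}$ be the eigenvalues of $H_j(X)=K_j(X)+K_j(X)'$. Put
$$
S_j(X)=\sup_{c\ge b_j}\Big|\sum_{k=1}^n\psi(\lambda_{j,k}/c)\Big|,\qquad b_1=\kappa\sqrt{NT},\quad b_2=\kappa NT,
$$
where $\kappa\to\infty$ arbitrarily slowly. The sum is piecewise linear in $1/c$. It therefore suffices to evaluate it at $c=b_j$ and at those $|\lambda_{j,k}|$ that exceed $b_j$.

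**Theorem 5.** *Let Assumption 1 hold, let $r=o(n)$, and let $L$ be any random matrix of rank at most $r$.*

*(a) Under $H_0$, $\mathbb P(S_j(\widehat U)>8r+1)\to0$ for $j=1,2$.*

*(b) Under (1), $\mathbb P(S_1(\widehat U)>8r+1)\to1$ if $|\rho|\sqrt{NT}/(\kappa r)\to\infty$.*

*(c) Under (1), $\mathbb P(S_2(\widehat U)>8r+1)\to1$ if $T\rho^2/(\kappa r)\to\infty$.*

*All statements hold uniformly in $W\in\mathcal W$.*

Together with Corollary 1, this gives the detection boundaries
$$
|\rho|\asymp\frac r{\sqrt{NT}}\quad(W\text{ known}),\qquad\qquad|\rho|\asymp\sqrt{\frac rT}\quad(W\text{ unknown}).
$$

Like JR, we can use the power enhancement principle of Fan, Liao and Yao (2015), and reject when
$$
|CD_W|>z_{1-\alpha/2}\quad\text{or}\quad S_j(\widehat U)>8r+1 .
$$
Under the rate conditions of Theorem 1, this test is immune and attains the corresponding boundary.

**Remark 3.** Theorem 5 places no bound on the norm of $L$. One may take $L=-\Theta$ and apply $S_j$ to the raw data, without estimating any factor. Only an upper bound on the number of factors is needed. Their strength, their dependence on the errors and the ratio $N/T$ are unrestricted.

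## 5 Conclusion

The weighted CD statistic of JR is unaffected by every admissible estimator of the period-specific parameters. Two of its features are forced by this property: it has no local power, and it must randomize once the rank is of order $\sqrt{\ln n}$. Its low power against non-local network alternatives is not forced. The unavoidable cost is a factor $r$ in the detection boundary for a known network, and $\sqrt r$ for an unknown one.

The boundaries are sharp in order, and we have not optimized the constants. Like JR's theorems, ours assume known slopes and serially independent errors. The thresholds in Section 4 are conservative, and we have not studied their finite-sample performance.

## References

Aizenman, M., R. Peled, J. Schenker, M. Shamis and S. Sodin (2017): "Matrix regularizing effects of Gaussian perturbations," *Communications in Contemporary Mathematics*, 19.

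Benjamini, I., G. Kalai and O. Schramm (1999): "Noise sensitivity of Boolean functions and applications to percolation," *Publications Mathématiques de l'IHÉS*, 90.

Bhagoji, A. N., D. Cullina and P. Mittal (2019): "Lower bounds on adversarial robustness from optimal transport," *Advances in Neural Information Processing Systems*, 32.

Cai, T. T. and Z. Ma (2013): "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, 19.

Costin, O. and J. L. Lebowitz (1995): "Gaussian fluctuation in random matrices," *Physical Review Letters*, 75.

Fan, J., Y. Liao and J. Yao (2015): "Power enhancement in high-dimensional cross-sectional tests," *Econometrica*, 83.

Guntuboyina, A. and H. Leeb (2009): "Concentration of the spectral measure of large Wishart matrices with dependent entries," *Electronic Communications in Probability*, 14.

Janson, S. (1997): *Gaussian Hilbert Spaces*, Cambridge University Press.

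Juodis, A. and S. Reese (2022): "The incidental parameters problem in testing for remaining cross-section correlation," *Journal of Business & Economic Statistics*, 40; arXiv:1810.03715.

Kahn, J., G. Kalai and N. Linial (1988): "The influence of variables on Boolean functions," *29th Symposium on Foundations of Computer Science*.

Killip, R. (2008): "Gaussian fluctuations for β ensembles," *International Mathematics Research Notices*; arXiv:math/0703140.

Kim, I. and A. Ramdas (2024): "Dimension-agnostic inference using cross U-statistics," *Bernoulli*, 30.

Marton, K. (1986): "A simple proof of the blowing-up lemma," *IEEE Transactions on Information Theory*, 32.

Moran, P. A. P. (1950): "Notes on continuous stochastic phenomena," *Biometrika*, 37.

Muirhead, R. J. (1982): *Aspects of Multivariate Statistical Theory*, Wiley.

Onatski, A., M. J. Moreira and M. Hallin (2013): "Asymptotic power of sphericity tests for high-dimensional data," *Annals of Statistics*, 41.

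Perry, A., A. S. Wein, A. S. Bandeira and A. Moitra (2018): "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Annals of Statistics*, 46.

Pesaran, M. H. (2004): "General diagnostic tests for cross section dependence in panels," CESifo Working Paper 1229.

Pesaran, M. H. (2006): "Estimation and inference in large heterogeneous panels with a multifactor error structure," *Econometrica*, 74.

Pesaran, M. H. (2015): "Testing weak cross-sectional dependence in large panels," *Econometric Reviews*, 34.

Pesaran, M. H. and Y. Xie (2023): "A bias-corrected CD test for error cross-sectional dependence in panel data models with latent factors," arXiv:2109.00408.

Spector, A., R. F. Barber and E. Candès (2025): "Mosaic inference on panel data," arXiv:2506.03599.

Talagrand, M. (1996): "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, 6.

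Tsirelson, B. S., I. A. Ibragimov and V. N. Sudakov (1976): "Norms of Gaussian sample functions," *Lecture Notes in Mathematics*, 550.

Vershynin, R. (2011): "Spectral norm of products of random and deterministic matrices," *Probability Theory and Related Fields*, 150.

Villani, C. (2003): *Topics in Optimal Transportation*, American Mathematical Society.

Weyl, H. (1939): *The Classical Groups*, Princeton University Press.

# Supplementary Appendix

## A Proofs

### A.1 Notation

We write $\langle A,B\rangle=\operatorname{tr}(A'B)$. Constants $C$ depend only on $\delta$, $M$, $c_0$ and the distribution of the entries of $Z$. Let $\mathcal L$ be the set of Borel functions $f:\mathbb R^{N\times T}\to\mathbb R$ with
$$
|f(X)-f(\tilde X)|\le\operatorname{rk}(X-\tilde X)\quad\text{for all }X,\tilde X .
$$
These functions are bounded. If $f\in\mathcal L$, then $X\mapsto f(X_0+sX)$ is in $\mathcal L$ for every $X_0$ and $s$.

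For bounded Borel $g$, define the smooth function $g^\circ$ by
$$
g^\circ(X)=\mathbb E\,g\Big(\frac{X+G}{\sqrt2}\Big),\qquad\text{so that}\qquad\nabla g^\circ(X)=\mathbb E\Big[g\Big(\frac{X+G}{\sqrt2}\Big)G\Big]. \tag{A.1}
$$
We use Bessel's inequality $\|\mathbb E[g(G)G]\|\le\operatorname{sd}(g(G))$ and the Gaussian Poincaré inequality $\operatorname{Var}h(G)\le\mathbb E\|\nabla h(G)\|^2$.

If $\Delta$ is symmetric and $I+2\Delta$ is positive semidefinite, then
$$
(I+\Delta)^{1/2}G\;\overset d=\;\frac{(I+2\Delta)^{1/2}\tilde G+G}{\sqrt2}. \tag{A.2}
$$
For $\|\Delta\|_{op}<1$, let $p_\Delta$ be the density of $(I+\Delta)^{1/2}G$ relative to the law of $G$. A Gaussian integral gives
$$
\mathbb E[p_{\Delta_1}(G)p_{\Delta_2}(G)]=\det(I-\Delta_1\Delta_2)^{-T/2}. \tag{A.3}
$$
For a row or column $z$ of $Z$ and a non-random square matrix $F$,
$$
\operatorname{Var}(z'Fz)\le C\|F\|^2. \tag{A.4}
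$$
Finally, let $F$ be a non-random $p\times k$ matrix, and let $Z_0$ be $k\times q$ with entries as in Assumption 1. Theorem 1.1 of Vershynin (2011), which requires $4+\epsilon$ moments, gives
$$
\mathbb E\|FZ_0\|_{op}\le C\|F\|_{op}(\sqrt p+\sqrt q). \tag{A.5}
$$
In particular, $\|U\|_{op}=O_P(\sqrt N+\sqrt T)$ whenever $\|R\|_{op}$ is bounded.

Lemmas 1–3 are stated and proved in Section A.7.

### A.2 Proof of Theorem 1

First let $L=0$. Given the signs, the variables $\sum_{i\ne j}w_iw_j\varepsilon_{it}\varepsilon_{jt}$ are i.i.d. over $t$. They have mean zero and variance $2\sum_{i\ne j}\sigma_i^2\sigma_j^2$. Their fourth moment is $O(N^4)$ by Rosenthal's inequality. Moreover $\|U\|^2/(NT)-N^{-1}\sum_i\sigma_i^2\to_p0$. Lyapunov's theorem gives the claim.

For general $L$, put $F=\widehat U\widehat U'-UU'=-L\widehat U'-UL'$. This matrix is symmetric, has rank at most $2r$, and satisfies $\|F\|_{op}=O_P(N+T)$. Since the signs are independent of $F$,
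$$
\mathbb E\Big[\Big(\sum_{i\ne j}w_iw_jF_{ij}\Big)^2\,\Big|\,F\Big]=2\sum_{i\ne j}F_{ij}^2\le4r\|F\|_{op}^2 .
$$
The normalized sum in $CD_W$ therefore changes by $O_P(\sqrt{r/T}+\sqrt{rT}/N)=o_P(1)$. The variance estimate changes by $\operatorname{tr}(F)/(NT)=O_P(r/N+r/T)$. This is $o_P(1)$ because $(r/N)^2=(r/T)(rT/N^2)$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2(a).** The cost $\operatorname{rk}(X-\tilde X)$ is non-negative and lower semicontinuous. By Kantorovich duality (Villani, 2003, Theorem 1.3), the minimal expected cost is attained and equals
$$
\sup\{\mathbb E\,a(A+G)+\mathbb E\,b(B+G)\},
$$
where the supremum is over bounded continuous $a,b$ with $a(X)+b(\tilde X)\le\operatorname{rk}(X-\tilde X)$.

For such a pair, let $f(X)=\inf_F\{\operatorname{rk}(F)-b(X-F)\}$. As an infimum of continuous functions, $f$ is Borel. It belongs to $\mathcal L$ by subadditivity of the rank, and $a\le f\le-b$. By Lemma 1(ii), the map $X\mapsto\mathbb Ef(X+G)$ is 3-Lipschitz in the Frobenius norm. Hence
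$$
\mathbb E\,a(A+G)+\mathbb E\,b(B+G)\le\mathbb Ef(A+G)-\mathbb Ef(B+G)\le3\,\mathbb E\|A-B\|.\qquad∎
$$

**Proof of Theorem 2(b).** Invertible transformations preserve rank, and orthogonal ones preserve the law of $G$. We may therefore take $D=I$ and replace $R$ by the diagonal matrix of its eigenvalues $\lambda_i$. The rows are then independent. Put
$$
s_1^2=\sum_{\lambda_i<1/2}(\lambda_i-1)^2,\qquad s_2^2=\sum_{\lambda_i\ge1/2}(\lambda_i-1)^2 .
$$
There are $k\le4s_1^2$ rows with $\lambda_i<\frac12$. Couple them arbitrarily. They contribute at most $k\wedge T\le\sqrt{kT}\le2\sqrt Ts_1$ to the rank.

Independently, couple the other rows by (A.2) and part (a), with $A=\operatorname{diag}(\sqrt{2\lambda_i-1})\tilde G$ and $B=\tilde G$. Since $|\sqrt{2\lambda-1}-1|\le2|\lambda-1|$, their expected contribution is at most $6\sqrt Ts_2$. Finally, $2s_1+6s_2\le\sqrt{40}\,\|R-I\|\le7\|R-I\|$. ∎

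**Proof of Theorem 2(c).** Take $D=I$. Let $m=\lfloor N/2\rfloor$, let $O$ be a Haar distributed $m\times m$ orthogonal matrix, and put
$$
W=\begin{pmatrix}0&O\\O'&0\end{pmatrix},
$$
with a zero row and column added if $N$ is odd. Then $\|W\|_{op}=1$ and $\|W\|^2=2m\ge N/2$, so $W\in\mathcal W$.

Let $p$ be the density of $A=(I+2\rho W)^{1/2}\tilde G$ relative to the law of $G$, and put $x=4\rho^2\le\frac14$. For an independent copy $\tilde W$, the product $W\tilde W$ has the diagonal blocks $O\tilde O'$ and $O'\tilde O$. They have the same characteristic polynomial and are Haar distributed. By (A.3),
$$
\mathbb E\,p(G)^2=\mathbb E\det(I-xW\tilde W)^{-T/2}=\mathbb E\det(I-xO)^{-T}.
$$

The coefficient of $x^k$ in $\det(I-xO)^{-T}$ is the trace of $O$ acting on homogeneous polynomials of degree $k$ in $T$ vectors of $\mathbb R^m$. Its Haar average is the dimension of the space of invariant polynomials of that degree. Every invariant is a polynomial in the $T(T+1)/2$ inner products of these vectors (Weyl, 1939, Chapter II). Therefore
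$$
\mathbb E\,p(G)^2\le(1-x^2)^{-T(T+1)/2}\le\exp(18T^2\rho^4).
$$

By Jensen's inequality, the relative entropy $\mathrm{KL}=\mathbb E[p(G)\ln p(G)]$ is at most $18T^2\rho^4$. Talagrand's (1996) inequality states that $A$ can be coupled with a standard Gaussian matrix $B$ so that $\mathbb E\|A-B\|^2\le2\,\mathrm{KL}$. Thus $\mathbb E\|A-B\|\le6T\rho^2$. Part (a) and (A.2) complete the proof. ∎

**Proof of Corollary 1.** Take the coupling of Theorem 2(b) for part (a), and that of Theorem 2(c) for part (b). Since $\|R-I\|\le|\rho|\sqrt N$, the expected rank is $o(r)$ in both cases. Define
$$
L=(U_0-U_1)\,\mathbf 1\{\operatorname{rk}(U_0-U_1)\le r\}.
$$
This is admissible by (A.5), and $\mathbb P(U_0-L\ne U_1)\to0$ by Markov's inequality. Hence $\mathbb E\phi(U_1)=\mathbb E\phi(U_0-L)+o(1)\le\alpha+o(1)$. In part (b), $\mathbb E\phi(U_1)$ is an average of powers over $\mathcal W$, so it bounds their infimum. ∎

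### A.4 Proof of Theorem 3

Put $g(X)=\phi(DX)$ and
$$
\epsilon_n=\sup\mathbb E[g(G-L_1)-g(G-L_2)].
$$
The supremum is over all $L_1,L_2$ that are jointly distributed with $G$ and have rank at most one and spectral norm at most $\sqrt n$. For any sequence of such pairs, $DL_1$ and $DL_2$ are admissible. Immunity therefore gives $\epsilon_n\to0$.

For each $X$, apply Lemma 1(i) to the function $g((X+\cdot)/\sqrt2)$, whose standard deviation is at most $\frac12$. Choose the singular value decomposition in that lemma measurably in $X$, and write $Q_X$ for the resulting matrix. By (A.1),
$$
z\|\nabla g^\circ(X)\|\le\frac12\mathbb E\Big[g\Big(\frac{X+G+zQ_X}{\sqrt2}\Big)-g\Big(\frac{X+G-zQ_X}{\sqrt2}\Big)\Big]+z^3 .
$$
Set $X=\tilde G$ and take expectations. Since $(\tilde G+G)/\sqrt2$ is standard Gaussian,
$$
\mathbb E\|\nabla g^\circ(\tilde G)\|\le\frac{\epsilon_n}{2z}+z^2\qquad\text{for all }z\in(0,8^{-1/2}].
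$$
The left-hand side thus tends to zero. As $\|\nabla g^\circ\|\le\frac12$ by Bessel's inequality, the Poincaré inequality yields $\operatorname{Var}g^\circ(G)\to0$. Also $\mathbb Eg^\circ(G)=\mathbb Eg(G)\to\alpha$.

Now let $\Delta=R-I$, so that $\|\Delta\|_{op}\to0$. By (A.2), the power is $\mathbb E[g^\circ(G)p_{2\Delta}(G)]$. By (A.3),
$$
\mathbb E\,p_{2\Delta}(G)^2=\det(I-4\Delta^2)^{-T/2}=\exp(O(T\|\Delta\|^2))=O(1).
$$
The Cauchy–Schwarz inequality shows that the power differs from $\mathbb Eg^\circ(G)$ by $o(1)$. This proves the first claim.

For the second claim, let $L$ be admissible under the alternative. After changing it on an event of arbitrarily small probability, we may assume that $\|L\|_{op}/(\sqrt N+\sqrt T)$ is bounded by a constant. Generate $L$ under $H_0$ from the same conditional law given $U$. It remains admissible, and so do its restrictions to the events $\{\phi(U-L)>\phi(U)\}$ and $\{\phi(U-L)<\phi(U)\}$. Immunity gives $\mathbb E|\phi(U-L)-\phi(U)|\to0$ under $H_0$. Since $\mathbb Ep_\Delta(G)^2=O(1)$, the same holds under the alternative. ∎

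### A.5 Proof of Theorem 4

Let $\phi$ be non-randomized and $g(X)=\phi(DX)$, with $\liminf\mathbb Eg(G)>0$. By inner regularity, there is a compact set
$$
\mathcal C\subset\{X:g(X)=1,\ \|X\|_{op}\le2(\sqrt N+\sqrt T)\}
$$
with $\mathbb P(G\in\mathcal C)=\mathbb Eg(G)-o(1)$. The function $d(X)=\min_{\tilde X\in\mathcal C}\operatorname{rk}(X-\tilde X)$ is lower semicontinuous and belongs to $\mathcal L$.

If $d(G)\le r$, let $\tilde X$ be the lexicographically smallest element of the compact set $\{\tilde X\in\mathcal C:\operatorname{rk}(G-\tilde X)\le r\}$, and put $L=D(G-\tilde X)$. Otherwise put $L=0$. Then $L$ is admissible, and
$$
\mathbb E\,\phi(DG-L)\ge\mathbb P(d(G)\le r). \tag{A.6}
$$

**Part (b).** By Lemma 2,
$$
\mathbb P(G\in\mathcal C)\,(\mathbb E\,d(G))^2\le\operatorname{Var}d(G)\le9\ln n+\tfrac54 .
$$
Hence $\mathbb E\,d(G)=O(\sqrt{\ln n})=o(r)$, and the right-hand side of (A.6) tends to one.

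**Part (a), necessity.** Suppose that $\phi$ is immune and that $r\ge c\sqrt{\ln n}$ along a subsequence, for some $c>0$. Then $\mathbb P(d(G)=0)\to\alpha$, and (A.6) gives $\mathbb P(0<d(G)\le r)\to0$. The function $f=(r+1-d)\vee0$ belongs to $\mathcal L$ and satisfies
$$
\frac{\mathbb Ef(G)}{r+1}\to\alpha,\qquad\mathbb P(0<f(G)<r+1)\to0. \tag{A.7}
$$

Write $f(G)=\mathbb Ef(G)+\beta(\tau)+\xi$ as in Lemma 2, and let $a=(\alpha\wedge(1-\alpha))/4$. By Brownian scaling,
$$
\mathbb P(|\beta(\tau)|\le a(r+1))\ge\mathbb P\Big(\sup_{s\le9}|\beta(s)|\le ac\Big)>0 .
$$
Moreover $\xi/(r+1)\to_p0$. With probability bounded away from zero, $f(G)/(r+1)$ therefore lies within $3a$ of $\alpha$. This contradicts (A.7).

**Part (a), sufficiency.** Let $m=\lfloor n/2\rfloor$. Let $X_1$ and $X_2$ be the blocks of $X$ formed by the first $m$ units and by the periods $1,\dots,m$ and $m+1,\dots,2m$. Let $\nu(X)$ be the number of positive eigenvalues of $X_1X_1'-X_2X_2'$.

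Subtracting $L$ changes this symmetric matrix by rank at most $2r$. Hence $|\nu(X-L)-\nu(X)|\le2r$. By Sylvester's law of inertia, $\nu(DG)=\nu(G)$.

The count $\nu(G)$ is the number of eigenvalues of $(G_1G_1'+G_2G_2')^{-1}G_1G_1'$ that exceed $\frac12$. Their joint density on $[0,1]^m$ is proportional to
$$
\prod_jx_j^{-1/2}(1-x_j)^{-1/2}\prod_{j<k}|x_j-x_k|
$$
(Muirhead, 1982, Section 3.3). For this Jacobi ensemble, Theorem 1.1 of Killip (2008), applied at the midpoint, gives $\pi(\nu(G)-m/2)/\sqrt{\ln m}\to_dN(0,1)$. If $r=o(\sqrt{\ln n})$, the test that rejects when $\pi|\nu(\widehat U)-m/2|>z_{1-\alpha/2}\sqrt{\ln m}$ is therefore immune. ∎

### A.6 Proof of Theorem 5

**Effect of $L$.** Each $K_j(X)$ contains $X$ at most four times. Hence $K_j(X-L)-K_j(X)=AB'$ for matrices $A,B$ with $4r$ columns. The change in $H_j$ is
$$
AB'+BA'=\tfrac12(A+B)(A+B)'-\tfrac12(A-B)(A-B)' .
$$
By eigenvalue interlacing, the number of eigenvalues above any given level changes by at most $4r$. Since $\sum_k\psi(\lambda_k/c)=\int_{-1}^1\#\{k:\lambda_k>cx\}\,dx-n$, we obtain
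$$
|S_j(X-L)-S_j(X)|\le8r. \tag{A.8}
$$
Taking $c=b_j\vee\|H_j(X)\|_{op}$ gives
$$
S_j(X)\ge\frac{2|\operatorname{tr}K_j(X)|}{b_j\vee\|H_j(X)\|_{op}}, \tag{A.9}
$$
with equality if $\|H_j(X)\|_{op}\le b_j$. By (A.8), it suffices to show that $S_j(U)\to_p0$ in part (a) and that $r/S_j(U)\to_p0$ in parts (b) and (c).

**The split.** Put $V=P_+WP_-$. Then $\|V\|^2=\frac12\sum_{i<j}W_{ij}^2(1-w_iw_j)$ has mean $\|W\|^2/4$ and variance at most $N$. Hence $c_0N/5\le\|V\|^2\le N$ with probability tending to one. We condition on such signs. All bounds below are uniform in the signs and in $W$.

Write $\Xi=D\Gamma$ and $\Omega=P_+\Xi\Xi'P_-=\rho DVD$. Then $\|\Xi\|_{op}\le C$, $\|\Omega\|_{op}\le C|\rho|$ and $\|\Omega\|^2\asymp N\rho^2$. The null is the case $\rho=0$, $\Gamma=I$.

**Known network.** Let $F=\Xi'V\Xi$, and let $z_t$ be the columns of $Z$. Then $\operatorname{tr}F=\rho\sum_{i,j}V_{ij}^2\sigma_i\sigma_j$, so $|\operatorname{tr}F|\asymp N|\rho|$. By (A.4),
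$$
\operatorname{tr}K_1(U)=\sum_tz_t'Fz_t=T\operatorname{tr}F+O_P(\sqrt{NT}).
$$
If $N\le T$, then $K_1(U)=TV\Omega'+V\Xi(ZZ'-TI)\Xi'P_+$. If $N>T$, then $K_1(U)=Z'FZ$. In both cases Lemma 3 gives
$$
\|H_1(U)\|_{op}=O_P\big(\sqrt{NT}+|\rho|(N\vee T)\big).
$$
Under $H_0$, (A.9) holds with equality with probability tending to one, and $S_1(U)=O_P(1/\kappa)$. Under the condition of part (b), (A.9) gives
$$
\frac r{S_1(U)}=O_P\Big(\frac{\kappa r}{|\rho|\sqrt{NT}}+\frac rn\Big)=o_P(1).
$$

**Unknown network.** For $s=1,2$, let $T_s=\operatorname{tr}J_s$ and write $P_+UJ_sU'P_-=T_s\Omega+E_s$. The matrices $E_1$ and $E_2$ are independent and centered. By (A.4), $\mathbb E\langle F,E_s\rangle^2\le CT\|F\|^2$ for every non-random $F$. Consequently $\mathbb E\|E_2\|^2\le CTN^2$ and $\mathbb E\langle E_1,E_2\rangle^2\le CT^2N^2$. It follows that
$$
\operatorname{tr}K_2(U)=\langle T_1\Omega+E_1,T_2\Omega+E_2\rangle=T_1T_2\|\Omega\|^2+O_P\big(T^{3/2}\sqrt N|\rho|+NT\big).
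$$
The leading term is of exact order $NT^2\rho^2$, and it dominates when $T\rho^2\to\infty$.

If $N\le T$, Lemma 3 gives $\|E_s\|_{op}=O_P(\sqrt{NT})$. If $N>T$, it shows that $U'P_\pm U$ is within $O_P(\sqrt{NT})$ of a multiple of the identity. Since $J_1J_2=0$, both factors of $K_2(U)$ then have spectral norm $O_P(\sqrt{NT})$. In either case,
$$
\|H_2(U)\|_{op}=O_P(NT+T^2\rho^2).
$$
By (A.9), $S_2(U)=O_P(1/\kappa)$ under $H_0$. Under the condition of part (c),
$$
\frac r{S_2(U)}=O_P\Big(\frac{\kappa r}{T\rho^2}+\frac rN\Big)=o_P(1).\qquad∎
$$

### A.7 Auxiliary lemmas for Sections A.3–A.6

**Lemma 1.**

*(i) Let $g$ be bounded and Borel. There is a random matrix $Q$, independent of $G$, with $\operatorname{rk}(Q)\le1$ and $\|Q\|_{op}\le\sqrt n$, such that for $0<z\le8^{-1/2}$,*
$$
z\,\|\mathbb E[g(G)G]\|\le\tfrac12\mathbb E[g(G+zQ)-g(G-zQ)]+\tfrac53z^3\operatorname{sd}(g(G)).
$$

*(ii) If $f\in\mathcal L$, then $\|\mathbb E[f(G)G]\|\le3$. For $s>0$, the gradient of $X\mapsto\mathbb Ef(X+sG)$ has norm at most $3/s$ everywhere.*

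**Proof.** (i) Let $A=\mathbb E[g(G)G]$. If $A=0$, take $Q=0$. Otherwise let $A/\|A\|=\sum_{j\le n}d_ju_jv_j'$ be a singular value decomposition, so that $\sum_jd_j^2=1$. With independent Rademacher variables $e_j$, define
$$
Q=\Big(\sum_j\sqrt{d_j}\,e_ju_j\Big)\Big(\sum_j\sqrt{d_j}\,e_jv_j\Big)' .
$$
Then $\mathbb EQ=A/\|A\|$ and $\|Q\|_{op}=\sum_jd_j\le\sqrt n$. For an independent copy $\tilde Q$, we have $\langle Q,\tilde Q\rangle=\zeta^2$ with $\zeta=\sum_jd_je_j\tilde e_j$.

The density of $G+zQ$ relative to the law of $G$ is
$$
\ell_z(X)=\mathbb E\exp\big(z\langle Q,X\rangle-z^2\|Q\|^2/2\big),
$$
and $\mathbb E[\ell_z(G)\ell_y(G)]=\mathbb E\exp(zy\zeta^2)$. Put $\ell=(\ell_z(G)-\ell_{-z}(G))/2$ and $\ell^*=z\langle\mathbb EQ,G\rangle$. Both have mean zero, and
$$
\mathbb E\ell^2=\mathbb E\sinh(z^2\zeta^2),\qquad\mathbb E[\ell\ell^*]=\mathbb E(\ell^*)^2=z^2 .
$$
The even moments of the Rademacher sum $\zeta$ are at most those of a standard normal variable. Hence
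$$
\mathbb E(\ell-\ell^*)^2\le\tfrac12\big[(1-2z^2)^{-1/2}-(1+2z^2)^{-1/2}\big]-z^2 .
$$
The right-hand side is a power series with non-negative coefficients that starts at $z^6$. Its ratio to $z^6$ is therefore increasing, and at $z^2=\frac18$ it is below $2.64<(5/3)^2$.

Now $\mathbb E[g(G)\ell^*]=z\|A\|$ and $\mathbb E[g(G)\ell]=\frac12\mathbb E[g(G+zQ)-g(G-zQ)]$. By the Cauchy–Schwarz inequality, they differ by at most $\frac53z^3\operatorname{sd}(g(G))$.

(ii) Let $\theta=\sup_{f\in\mathcal L}\|\mathbb E[f(G)G]\|$. Each $f\in\mathcal L$ has oscillation at most $n$, so $\theta<\infty$ by Bessel's inequality. Fix $f\in\mathcal L$. Its smoothed version $f^\circ$ has three properties.

- For every $X$, the function $f((X+\cdot)/\sqrt2)$ is in $\mathcal L$. By (A.1), $\|\nabla f^\circ\|\le\theta$ everywhere. The Poincaré inequality gives $\operatorname{sd}(f^\circ(G))\le\theta$.
- As an average of members of $\mathcal L$, $f^\circ$ is in $\mathcal L$. Hence $f^\circ(G+zQ)-f^\circ(G-zQ)\le1$.
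- $\mathbb E[f^\circ(G)G]=\mathbb E[f((G+\tilde G)/\sqrt2)G]=\mathbb E[f(G)G]/\sqrt2$.

Apply (i) to $f^\circ$ with $z=8^{-1/2}$. Since $\frac53z^3<\frac1{12}$,
$$
\tfrac14\|\mathbb E[f(G)G]\|\le\tfrac12+\tfrac1{12}\theta .
$$
Taking the supremum over $f$ gives $\theta\le3$. The gradient in the last claim equals $s^{-1}\mathbb E[f(X+sG)G]$, and $f(X+s\,\cdot)\in\mathcal L$. ∎

**Lemma 2.** *Let $f\in\mathcal L$. On a suitable probability space,*
$$
f(G)=\mathbb Ef(G)+\beta(\tau)+\xi ,
$$
*where $\beta$ is a standard Brownian motion, $0\le\tau\le9\ln n$ and $\mathbb E\xi^2\le\frac54$. Moreover $\operatorname{Var}f(G)\le9\ln n+\frac54$.*

**Proof.** *Step 1: the Brownian part.* We use the martingale method of Tsirelson, Ibragimov and Sudakov (1976). Let $(G_t)$ be a matrix Brownian motion with $G_1=G$, and put $M_t=\mathbb E[f(G)\mid G_t]$. By Itô's formula and Lemma 1(ii), $d\langle M\rangle_t\le9\,dt/(1-t)$.

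Let $q=1-1/n$. Then $\tau=\langle M\rangle_q\le9\ln n$, and $M_q-M_0=\beta(\tau)$ by the Dambis–Dubins–Schwarz theorem. The remainder $\xi=f(G)-M_q$ is orthogonal to $M_q$, so $\operatorname{Var}f(G)=\mathbb E\tau+\mathbb E\xi^2$.

Let $v_k$ be the squared $L^2$ norm of the Hermite component of $f$ of degree $k$. Then $\mathbb EM_q^2=\sum_kq^kv_k$, and so
$$
\mathbb E\xi^2=\sum_k(1-q^k)v_k\le\sum_k\Big(1\wedge\frac kn\Big)v_k. \tag{A.10}
$$

*Step 2: resampling one direction.* After transposing if necessary, assume that $G$ has $n$ rows. For a unit vector $u\in\mathbb R^n$, two matrices with the same value of $(I-uu')X$ differ by rank at most one. Hence
$$
\mathbb E\operatorname{Var}\big(f(G)\mid(I-uu')G\big)\le\tfrac14 .
$$

Identify the Hermite component of degree $k$ isometrically with a symmetric tensor $x_k\in(\mathbb R^n\otimes\mathbb R^{N\vee T})^{\otimes k}$. Let $\pi_l$ act as $uu'\otimes I$ on the $l$th factor. Conditional expectation given $(I-uu')G$ acts on $x_k$ as the projection $\Pi_u=\prod_{l=1}^k(I-\pi_l)$ (Janson, 1997, Chapter 4). Thus
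$$
\sum_k\|(I-\Pi_u)x_k\|^2\le\tfrac14. \tag{A.11}
$$
By (A.10) and (A.11), it suffices to prove the following. For $u$ uniform on the sphere, $k\ge1$ and every unit tensor $x$,
$$
\mathbb E_u\|(I-\Pi_u)x\|^2\ge\frac k{3k+2n}\ge\frac15\Big(1\wedge\frac kn\Big). \tag{A.12}
$$

*Step 3: proof of (A.12).* Put $\mathcal N=\sum_l\pi_l$. Then $\Pi_u\mathcal N=0$ and $\mathbb E_u\mathcal N=(k/n)I$. By the Cauchy–Schwarz inequality,
$$
\frac{k^2}{n^2}=\big(\mathbb E_u\langle(I-\Pi_u)x,\mathcal Nx\rangle\big)^2\le\mathbb E_u\|(I-\Pi_u)x\|^2\;\|\mathbb E_u\mathcal N^2\|_{op}. \tag{A.13}
$$
For $l\ne j$, the fourth moments of $u$ give
$$
\mathbb E_u\pi_l\pi_j=\frac{I+\mathcal S_{lj}+n\Psi_{lj}}{n(n+2)} .
$$
Here $\mathcal S_{lj}$ exchanges the $\mathbb R^n$ parts of the factors $l$ and $j$. The operator $\Psi_{lj}$ projects these two parts on $n^{-1/2}\sum_i\mathbf e_i\otimes\mathbf e_i$, where $(\mathbf e_i)$ is the standard basis.

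For distinct $l,j,h$, direct multiplication shows that $\Psi_{lj}\Psi_{lh}\Psi_{lj}=n^{-2}\Psi_{lj}$. Hence $\|\Psi_{lj}\Psi_{lh}\|_{op}=1/n$. The sum $\sum_{j\ne l}\Psi_{lj}$ has the same spectral norm as the block matrix $(\Psi_{lj}\Psi_{lh})_{j,h\ne l}$. That norm is at most the largest row sum of the block norms, which is at most $1+k/n$. Therefore
$$
\|\mathbb E_u\mathcal N^2\|_{op}\le\frac kn+\frac{2k^2+k(n+k)}{n^2}=\frac{3k^2+2kn}{n^2}.
$$
Inserting this in (A.13) proves (A.12). ∎

**Lemma 3.** *Let $Z$ be $p\times q$ with $p\le q$ and entries as in Assumption 1. For every non-random $q\times q$ matrix $F$,*
$$
\mathbb E\|ZFZ'-\operatorname{tr}(F)I_p\|_{op}\le C\|F\|_{op}\sqrt{pq}.
$$

**Proof.** Take $\|F\|_{op}=1$. By (A.4), each diagonal entry of $ZFZ'-\operatorname{tr}(F)I_p$ has second moment at most $Cq$. The expected maximum of their absolute values is therefore at most $C\sqrt{pq}$.

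The off-diagonal part equals $4\,\mathbb E_P[(I-P)ZFZ'P]$, where $P$ is diagonal with independent Bernoulli$(\frac12)$ entries. For fixed $P$, the matrices $(I-P)Z$ and $PZ$ are independent. Conditioning on the first and applying (A.5) twice gives
$$
\mathbb E\|(I-P)ZFZ'P\|_{op}\le C\sqrt p\;\mathbb E\|Z\|_{op}\le C\sqrt{pq}.
$$
Jensen's inequality completes the proof. ∎
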